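# Limits on Learning the Link Between Quantile Levels in Co-Kriging

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level quantile optimization links a higher quantile to a lower one through the coefficient $\rho$ of a co-kriging model. Wang, Ng and Haskell (2019) support their fitting method with a root-$n$ theorem for a single noise-free response. We determine how far this rate extends to $\rho$. We consider two non-crossing levels on a compact subset of $\mathbb R^d$, with Gaussian correlation functions and all other hyperparameters known.

Suppose the lower quantile has a longer correlation range than the increment in every coordinate. From $n$ exact observations, no adaptive procedure estimates $\rho$ faster than $n^{-1/4}$ if $d=1$, or if its design points are well separated. In contrast, we construct designs on an analytic curve that attain the optimal rate $n^{-1/2}$ for $d\ge3$, and $n^{-1/2+o(1)}$ for $d=2$. From $T$ simulation runs of a regular loss family, the minimax error is asymptotic to an explicit constant times $(\log T/\log\log T)^{-d/4}$. Without the range condition it is still $T^{-o(1)}$. Finally, under the range condition, homoscedastic Gaussian noise and polynomially many replications, the level-by-level likelihood estimate has a limit that does not depend on $\rho$.

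## 1 Introduction

A risk-averse decision maker often minimizes a high quantile $v_\alpha(L(x))$ of a simulated loss over a design space $\mathcal X$. High quantiles are expensive to estimate. Wang, Ng and Haskell (2019), henceforth WNH, therefore model several levels together and let the cheaper ones guide the search. They use the autoregressive co-kriging model of Kennedy and O'Hagan (2000). For two quantile surfaces $Z_l(x)=v_{\alpha_l}(L(x))$ with $0<\alpha_1<\alpha_2<1$, it reads

$$Z_2(x)=\rho Z_1(x)+\delta(x),\tag{1}$$

where $Z_1$ and $\delta$ are independent Gaussian processes (GPs) with Gaussian correlation functions. This work studies how accurately $\rho$ can be learned.

### 1.1 Motivation

The coefficient $\rho$ says how much of the shape of the lower surface carries over to the higher one, and it must be estimated. WNH give two results about fitting the model. Their Theorem 3.3 gives a root-$n$ local minimizer of a likelihood penalized against crossing. It concerns one noise-free response, and its proof assumes Fisher information of order $n$. Their Appendix B shows that, for a fixed design and many replications, the noisy likelihood approximately splits into one term per level.

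The optimization algorithm uses several levels, noisy outputs and a growing design. This raises three questions. Does the root-$n$ rate extend to $\rho$, even without noise? What accuracy can a simulation budget buy? Does the split remain valid as the design grows?

### 1.2 Literature Review

For a single GP with Gaussian kernel on a fixed domain, likelihood estimation was studied by Loh and Lam (2000) and Xu and Stein (2017). Qaqish, Banerjee and Li (2026) give a sharp asymptotic theory and minimax optimality for that model. Dette and Zhigljavsky (2021), refining Xu and Stein, estimate a constant mean from derivatives at one point of the line. Their variance decays like the inverse square root of the number of derivatives, which is the closest precursor of our exponent $1/4$. Bachoc, Lagnoux and López-Lopera (2019) study likelihood asymptotics conditional on inequality constraints.

For two processes, Velandia et al. (2017) obtain root-$n$ estimation of the cross-correlation in a separable exponential model. Model (1) is not separable when its two correlation ranges differ, and this changes the rate. Baillie et al. (2025) compare decoupled and joint fitting for noisy multi-fidelity data. Our result on decoupling concerns only the approximation of WNH.

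Clustered points are known to help covariance estimation (Zhu and Stein 2005). Yarotsky (2013) and Karvonen and Oates (2026) use polynomial interpolation to show that a Gaussian kernel predicts accurately away from the data. We use the same tool. Our construction also borrows two ideas from complex analysis: bounding plurisubharmonic functions along analytic discs (Poletsky 1991), and using lacunary series whose boundary values fill space (Salem and Zygmund 1945). To our knowledge, the minimax rates for $\rho$ and the designs of Section 4 are new.

### 1.3 Illustration & Contributions

The following heuristic explains the results. The derivatives of order at most $p$ at one point determine a Gaussian-kernel field up to a distance of about $\sqrt p$. When $Z_1$ is smoother than $\delta$, only low frequencies are informative about $\rho$. The information is then proportional to the volume on which the fields are determined. A grid of $n$ points is worth $p\approx n^{1/d}$, so this volume is about $p^{d/2}=\sqrt n$. To reach the root-$n$ rate, $n$ points in a bounded set must determine the fields on a volume of order $n$. This turns out to be possible for $d\ge3$.

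**Table 1.** Minimax error for $\rho$ when $Z_1$ has the longer range in every coordinate and the other hyperparameters are known.

| Data | Designs allowed | Minimax error |
|---|---|---|
| $n$ exact observations, $d=1$ | all | $\sim\text{const}\cdot n^{-1/4}$ |
| $n$ exact observations, any $d$ | well separated | $\asymp n^{-1/4}$ |
| $n$ exact observations, $d=2$ | all | $n^{-1/2+o(1)}$ |
| $n$ exact observations, $d\ge3$ | all | $\asymp n^{-1/2}$ |
| $T$ runs of a regular loss family | all | $\sim\text{const}\cdot(\log T/\log\log T)^{-d/4}$ |

In the setting of Table 1, we make three contributions.

1. We prove the $n^{-1/4}$ lower bounds for adaptive procedures, with the exact constant for $d=1$ (Theorem 3.2). The root-$n$ rate of WNH therefore does not extend to $\rho$ in general.
2. For $d\ge3$, we place $n$ points in an arbitrarily small ball so that kriging is accurate at order $n$ mutually distant locations (Theorem 4.2). These designs restore the root-$n$ rate (Theorem 4.3).
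3. We find the asymptotic minimax error for a simulation budget (Theorem 5.2). We also show that the level-by-level likelihood is inconsistent under homoscedastic Gaussian noise and polynomial replication (Theorem 5.3).

Section 2 describes the model and three lemmas. Section 3 treats exact observations, Section 4 constructs the designs, and Section 5 treats simulation output. Section 6 concludes. The appendices contain all proofs.

## 2 A Review of the Two-Level Co-Kriging Model

### 2.1 Model and Risk

Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior. In (1) take $Z_1=U$ and $\delta=\beta+V$, where $U$ and $V$ are independent centered GPs. As in WNH, their covariances are $\sigma_l^2\exp\{-\sum_j(x_j-y_j)^2/\theta_{l,j}\}$, with $l=1$ for $U$ and $l=2$ for $V$.

After shifting and rescaling the coordinates and rescaling the loss, $0$ is interior to $\mathcal X\subset[-B,B]^d$ for some $B\ge1$, and the covariances are

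$$K_1(x,y)=\sigma^2e^{-\sum_j\kappa_j(x_j-y_j)^2/2},\qquad K_2(x,y)=e^{-|x-y|^2/2}.$$

Here $\sigma=\sigma_1/\sigma_2>0$ and $\kappa_j=\theta_{2,j}/\theta_{1,j}>0$. Put $\kappa^*=\max_j\kappa_j$. If $\kappa^*\le1$, the ratio of the two spectral densities satisfies

$$\mathcal M(\omega)=\Lambda e^{-\sum_j(\kappa_j^{-1}-1)\omega_j^2/2}\le\Lambda:=\sigma^2\prod_j\kappa_j^{-1/2},\qquad\text{so that}\qquad K_1\preceq\Lambda K_2.\tag{2}$$

Only $\rho\in[\rho_-,\rho_+]$ is unknown, where $\rho_-<\rho_+$. Our lower bounds therefore persist when more parameters are unknown.

Quantile surfaces cannot cross. We fix $g>0$ and condition on the event

$$\Omega_\rho=\Big\{\min_{\mathcal X}(Z_2-Z_1)\ge g\Big\}=\Big\{\min_{\mathcal X}\big((\rho-1)U+\beta+V\big)\ge g\Big\}.$$

Since $V$ is independent of $U$ and has full support in $C(\mathcal X)$, we have $\inf_\rho\mathbb P(\Omega_\rho)>0$. The risk of an estimator is

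$$R(\hat\rho)=\sup_{\rho\in[\rho_-,\rho_+]}\mathbb E_\rho\big[\,|\hat\rho-\rho|\;\big|\;\Omega_\rho\big].$$

A *procedure* chooses each design point as a measurable function of past observations and independent randomization, and then reports an estimate. *Clipping* means projection onto $[\rho_-,\rho_+]$. Positive constants $c,C$ may change from line to line and never depend on the sample size.

### 2.2 Information in the Taylor Coefficients

For $k\in\mathbb N_0^d$ define

$$e_k(x)=e^{-|x|^2/2}\frac{x^k}{\sqrt{k!}},\qquad \ell_k(f)=\frac{\partial^k\big(e^{|x|^2/2}f\big)(0)}{\sqrt{k!}}.$$

The $e_k$ form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $K_2$ (Steinwart, Hush and Scovel 2006). The paths of $U$ and $V$ are entire, so each has the expansion $f=\sum_k\ell_k(f)e_k$. The $\ell_k(V)$ are independent standard normal variables. Put

$$u=(\ell_k(Z_1))_{|k|\le p},\qquad w=(\ell_k(Z_2-\beta))_{|k|\le p},\qquad S_p=|u|^2,\qquad I_p=\mathbb ES_p.$$

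Before conditioning, $w$ equals $\rho u$ plus standard white noise. Thus $S_p$ is the information about $\rho$ in these coefficients.

**Lemma 2.1.**

*(i) Suppose $\kappa^*\le1$, and let $q$ be the number of $j$ with $\kappa_j=1$. Then $\operatorname{var}S_p\le2\Lambda I_p$ and*

$$I_p\sim c_\kappa\,p^{(d+q)/2},\qquad c_\kappa=\frac{\sigma^2}{\Gamma(1+(d+q)/2)}\prod_{j:\kappa_j<1}(2-2\kappa_j)^{-1/2}.$$

*(ii) If $\kappa^*>1$, both $I_p$ and $\max_{|k|\le p}\mathbb E\ell_k(U)^2$ equal $(2\kappa^*-1)^{p+o(p)}$.*

*(iii) In all cases there are a constant $C_0$ and a random variable $W$ with $\mathbb EW^2<\infty$ such that $|\ell_k(U)|+|\ell_k(V)|\le WC_0^{|k|}$ for every $k$.*

The next two lemmas turn information into lower and upper bounds on the conditional risk. Throughout, $\xi$ is standard normal.

**Lemma 2.2.** *Let $\rho$ be uniform on $[\rho_-,\rho_+]$ and independent of $(U,V)$, and write $\Omega=\Omega_\rho$. Suppose $\sigma$-fields $\mathcal G_n$ and numbers $J_n\to\infty$ satisfy the following.*

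*(a) Given $\mathcal G_n$, the density of $\rho$ at $t\in[\rho_-,\rho_+]$ is proportional to $\exp(At-St^2/2)$, where $A,S$ are $\mathcal G_n$-measurable and $\mathbb P(S\le J_n)\to1$.*

*(b) There are events $\Omega^n\in\mathcal G_n$ with $\mathbb P(\Omega\,\triangle\,\Omega^n)\to0$.*

*Then all $\mathcal G_n$-measurable estimators satisfy*

$$\liminf_n\mathbb P\big(\sqrt{J_n}\,|\hat\rho_n-\rho|>t\mid\Omega\big)\ge\mathbb P(|\xi|>t)\quad\text{for all }t>0.\tag{3}$$

*Any estimators satisfying (3) have $\liminf_n\sqrt{J_n}\,R(\hat\rho_n)\ge\sqrt{2/\pi}$.*

**Lemma 2.3.** *Let $p\to\infty$ and $\eta_p=e^{-cp\log p}$ for some $c>0$. Suppose the data give approximations $\hat u,\hat w$ with*

$$\sup_\rho\mathbb P_\rho\big(\Omega_\rho\cap\{|\hat u-u|+|\hat w-w|>\eta_p\}\big)\le\eta_p.$$

*Then the clipped value of $\langle\hat u,\hat w\rangle/|\hat u|^2$ has risk at most $(1+o(1))\sqrt{2/(\pi I_p)}$ if $\kappa^*\le1$, and at most $(2\kappa^*-1)^{-p/2+o(p)}$ if $\kappa^*>1$.*

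## 3 Lower Bounds with Exact Observations

In this section and the next, a query at $x$ returns $Z_1(x)$ and $Z_2(x)$ without error. This is the two-level counterpart of the noise-free setting in Theorem 3.3 of WNH. Let $\mathcal R_n$ be the infimum of the risk over procedures with at most $n$ queries.

**Assumption 3.1.** The lower quantile has a longer range than the increment in every coordinate: $\kappa^*<1$.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(i) If $d=1$, then*

$$\mathcal R_n\sim\frac1\sigma\left(\frac{2(1-\kappa_1)}{\pi n}\right)^{1/4}.$$

*Every sequence of designs with $n$ distinct points attains this risk asymptotically.*

*(ii) Let $d\ge1$ and $c_0>0$. For large $n$, every procedure whose points have mutual distances at least $c_0n^{-1/d}$ has risk at least $cn^{-1/4}$. An equispaced Cartesian grid of at most $n$ points attains risk at most $Cn^{-1/4}$.*

The lower bounds come from (3), so they also hold in probability. In particular, no such procedure has error $O_p(n^{-1/2})$ at every $\rho$. This covers every estimator computed from a penalized likelihood.

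## 4 Designs That Recover the Root-$n$ Rate

For $d=1$, the placement of the points has no first-order effect. We now show that for $d\ge2$ it changes the exponent.

### 4.1 Design Overview

The design lies on a short real arc of a holomorphic curve $\phi$ from the unit disc to $\mathbb C^d$. A function that vanishes on the design has $n$ zeros along the curve, which makes it small near most of the boundary circle. We arrange that many boundary values of $\phi$ are real and far apart.

The Koebe function $\mathsf k(\zeta)=\zeta/(1-\zeta)^2$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-1/4]$. For $l\ge4$ define

$$a_l=\tfrac12\sin(2^{-l-1}),\qquad \psi_l(\zeta)=\mathsf k^{-1}\big(a_l^2\,\mathsf k(\zeta)\big).$$

Each $\psi_l$ maps the disc injectively into itself, has real Taylor coefficients, and vanishes at $0$. Its boundary values are real except on a short arc.

Fix $\tau\in(1/d,1)$ with $\tau\ne1/2$, and a large integer $l_0$ depending only on $d$ and $\tau$. For a large integer $\nu$ put

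$$N=2^\nu,\qquad l_1=\lfloor\nu^{1/3}\rfloor,\qquad \mu=\nu/l_1^3\in[1,2],$$

$$b_l=\lfloor\mu l^3\rfloor,\qquad N_l=2^{\nu-b_l},\qquad A_l=2^{\tau b_l}.$$

With $\mathbf v_0,\dots,\mathbf v_{d-1}$ the coordinate vectors, the curve is

$$\phi(\zeta)=\sum_{l=l_0}^{l_1}A_l\,\psi_l\big(\zeta^{N_l}\big)\,\mathbf v_{\,l\bmod d}.\tag{4}$$

The design is $D=\{\phi(t_1),\dots,\phi(t_n)\}$ for distinct $t_i\in(0,1/2)$. It is real, and it lies in any prescribed ball about $0$ if the $t_i$ are small enough.

### 4.2 Analysis of the Design

The analysis has three steps. First, the curve has small Dirichlet energy, although it visits order $N$ different unit balls of $\mathbb R^d$.

**Lemma 4.1.** *Write $\phi(\zeta)=\sum_j\phi_j\zeta^j$. Then $\sum_jj|\phi_j|^2\le CN^{\max(1,2\tau)}$. There is a set $G\subset(0,\pi)$ of length at least $\pi/2$ such that, for $s,s'\in G$, the point $\phi(e^{is})$ is real and*

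$$|\phi(e^{is})-\phi(e^{is'})|\le2\quad\Longrightarrow\quad|s-s'|\le C/N.$$

Second, kriging from $D$ is accurate at a fixed fraction of these locations. Let

$$s_D(y)=\sup\{|f(y)|:\ \|f\|_{\mathcal H}\le1,\ f=0\text{ on }D\},\qquad y\in\mathbb R^d.$$

This is the conditional standard deviation of $V(y)$ given the values of $V$ on $D$.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and a ball about $0$. For $d\ge3$ and all large $n$, there are a set $D$ of at most $n$ points in the ball and a set $Y\subset\mathbb R^d$ with mutual distances at least $1$ such that*

$$|Y|\ge cn\qquad\text{and}\qquad s_D(y)\le\varepsilon\quad\text{for all }y\in Y.$$

*For $d=2$ and any fixed $\eta>0$, the same holds with $|Y|\ge cn^{1-\eta}$.*

For comparison, a well-separated design allows only $|Y|=O(\sqrt n)$ (Appendix G). Third, each point of $Y$ contributes a constant amount of information about $\rho$, even if it lies outside $\mathcal X$.

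**Theorem 4.3.** *Let Assumption 3.1 hold and let $n$ be large. If $d\ge3$, then*

$$cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}.$$

*If $d=2$, then $cn^{-1/2}\le\mathcal R_n\le C_\eta n^{-1/2+\eta}$ for every $\eta>0$. The upper bounds are attained by clipped generalized least squares on the nonadaptive designs of Section 4.1.*

## 5 Estimation from Simulation Output

### 5.1 The Optimal Error for a Given Budget

A query at $x$ now returns one loss drawn from $Q_{(Z_1(x),Z_2(x))}$. Here $Q_z$ is a known measurable family of distributions, defined for $z_2-z_1\ge g/2$, whose $\alpha_l$-quantile is $z_l$.

**Assumption 5.1.** The Hellinger distance between $Q_z$ and $Q_{z'}$ is at most $C|z-z'|$. Each $Q_z$ has a density that is at least $c/(1+|z|)$ within distance $c$ of $z_1$ and of $z_2$.

Normal losses satisfy this assumption, because their mean and standard deviation are linear in $z$ and the latter is bounded away from zero.

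Let $\mathcal R_T^{\rm sim}$ be the infimum of the risk over procedures with at most $T$ runs. A procedure may allocate runs adaptively and use every raw output. This includes the algorithm of WNH combined with any fitting method.

**Theorem 5.2.** *Let Assumption 5.1 hold and put $p_T=\log T/\log\log T$. With $q$ and $c_\kappa$ as in Lemma 2.1,*

$$\mathcal R_T^{\rm sim}\sim\sqrt{\frac{2}{\pi c_\kappa}}\;p_T^{-(d+q)/4}\quad\text{if }\kappa^*\le1,\qquad\quad \mathcal R_T^{\rm sim}=(2\kappa^*-1)^{-(1/2+o(1))p_T}\quad\text{if }\kappa^*>1.$$

*In particular, $\mathcal R_T^{\rm sim}=T^{-o(1)}$. Both expressions are attained using sample quantiles on an equally replicated grid.*

The leading constant does not depend on the domain, the quantile levels or the loss family. Adaptive allocation and the designs of Section 4 give no first-order gain here.

### 5.2 The Level-by-Level Likelihood

For the last result we adopt the Gaussian noise model of WNH, with constant covariance. On a deterministic design $D$ of $n$ points, with $r\ge1$ replications at each, we observe

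$$\mathcal Y_l(x_i)=Z_l(x_i)+\epsilon_{li}/\sqrt r,\qquad l=1,2.$$

The pairs $(\epsilon_{1i},\epsilon_{2i})$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the surfaces, with $\Sigma$ known and positive definite. Write $K_{l,D}$ for the kernel matrices on $D$, and put

$$v(t)=\Sigma_{22}-2t\Sigma_{12}+t^2\Sigma_{11},\qquad F_t=K_{2,D}+\frac{v(t)}r\,\mathrm{Id},\qquad y_t=\mathcal Y_2-\beta\mathbf 1-t\mathcal Y_1.$$

The decomposition in Appendix B of WNH estimates $\rho$ by a minimizer $\check\rho$ of

$$\mathcal L(t)=\log\det F_t+y_t^\top F_t^{-1}y_t,\qquad t\in[\rho_-,\rho_+].$$

**Theorem 5.3.** *Suppose $\kappa^*\le1$, $n\to\infty$ and $\log r=o(n^{1/d}\log n)$. For every sequence of designs and every $\rho$, the estimate $\check\rho$ converges in probability to the clipped value of $\Sigma_{12}/\Sigma_{11}$. This also holds conditionally on $\Omega_\rho$.*

If $\Sigma$ is the asymptotic covariance of two sample quantiles with density values $f_1,f_2$, then

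$$\frac{\Sigma_{12}}{\Sigma_{11}}=\frac{(1-\alpha_2)f_1}{(1-\alpha_1)f_2}.$$

For a normal density at levels $0.6$ and $0.95$, this is about $0.47$, whatever $\rho$ is. The theorem covers every polynomial replication schedule, including the schedule $r=n^3$ allowed by Assumption 4.1 of WNH.

## 6 Conclusion

In the two-level Gaussian-kernel model, the root-$n$ rate does not extend to the link coefficient in general. With exact observations and a smoother lower level, the optimal exponent is $1/4$ in one dimension and on well-separated designs. It is $1/2$ for unrestricted designs in higher dimensions. With regular simulation noise, no power of the budget is attainable.

Two questions remain open. We do not know whether the exact order $n^{-1/2}$ is attainable for $d=2$. Our upper bounds also use the other hyperparameters, and we have not shown that they survive estimating them. All our results concern the estimation of $\rho$, and they do not bound the optimization error of the algorithm.

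## Appendix A: Proof of Lemma 2.1

Let $\mathrm{He}_m$ be the probabilists' Hermite polynomials. Their generating function gives

$$\ell_k(e^{i\omega\cdot x})=i^{|k|}\prod_j\mathrm{He}_{k_j}(\omega_j)/\sqrt{k_j!}.$$

The spectral representation of $U$ therefore yields $\mathbb E\ell_k(U)^2=\sigma^2\prod_jh_{k_j}(\kappa_j)$, where $h_m(\kappa)=\mathbb E\,\mathrm{He}_m(\sqrt\kappa\,\xi)^2/m!$. Mehler's formula states that

$$\sum_m\frac{t^m}{m!}\mathrm{He}_m(\omega)^2=(1-t^2)^{-1/2}e^{\omega^2t/(1+t)}.$$

Taking expectations for small $t>0$ gives

$$\sum_mh_m(\kappa)t^m=\big[(1-t)(1-(2\kappa-1)t)\big]^{-1/2}.\tag{A.1}$$

If $\kappa^*\le1$, the series converges for $t<1$, and as $t\uparrow1$,

$$\sum_k\mathbb E\ell_k(U)^2\,t^{|k|}\sim\sigma^2(1-t)^{-(d+q)/2}\prod_{\kappa_j<1}(2-2\kappa_j)^{-1/2}.$$

Karamata's Tauberian theorem says that a power series with nonnegative coefficients that is asymptotic to $c(1-t)^{-a}$ has partial sums of coefficients asymptotic to $cp^a/\Gamma(1+a)$. This gives the formula for $I_p$. By (2), the covariance matrix of $u$ is at most $\Lambda\,\mathrm{Id}$. Hence $\operatorname{var}S_p=2\operatorname{tr}(\operatorname{cov}(u)^2)\le2\Lambda I_p$, which proves (i).

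Let $\gamma_i=4^{-i}\binom{2i}i$, so that $\sum_i\gamma_i\gamma_{m-i}=1$. By (A.1), $h_m(\kappa)=\sum_i\gamma_i\gamma_{m-i}(2\kappa-1)^i$. Thus $h_m(\kappa)\le\max(1,2\kappa-1)^m$, and $h_m(\kappa)\ge\gamma_m(2\kappa-1)^m$ when $\kappa>1$. This proves (ii).

For (iii), take $W=\sum_kC_0^{-|k|}(|\ell_k(U)|+|\ell_k(V)|)$ with $C_0$ large, and apply Minkowski's inequality. ∎

We also record an estimate used below. Since $k!\ge|k|!/d^{|k|}$ and $(p+i)!\ge p!\,i!$, for every $C$ there is $C_1$ such that

$$\sum_{|k|\ge p}\frac{C^{|k|}}{\sqrt{k!}}\le\frac{C_1^p}{\sqrt{p!}},\qquad p\ge1.\tag{A.2}$$

## Appendix B: Proof of Lemma 2.2

Fix $t,\eta>0$, and take $n$ so large that $t/\sqrt{J_n}\le\eta$. Suppose first that $S\le J_n$ and $\hat\rho_n\in[\rho_-+\eta,\rho_+-\eta]$. For $|x|\le\eta$, the conditional density at $\hat\rho_n+x$ is $e^{-J_nx^2/2}h(x)$, where $h$ is the exponential of a convex quadratic. The function $h(x)+h(-x)$ is even and convex, so it is nondecreasing on $[0,\eta]$. Consequently

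$$\mathbb P\big(\sqrt{J_n}|\hat\rho_n-\rho|\le t\mid\mathcal G_n\big)\le\frac{\mathbb P(|\xi|\le t)}{\mathbb P(|\xi|\le\eta\sqrt{J_n})}.$$

If $\hat\rho_n$ lies outside that interval, then $\sqrt{J_n}|\hat\rho_n-\rho|\le t$ forces $\rho$ to be within $2\eta$ of an endpoint. This has probability $O(\eta)$. Integrating over $\Omega^n$ gives

$$\limsup_n\mathbb P\big(\sqrt{J_n}|\hat\rho_n-\rho|\le t,\ \Omega\big)\le\mathbb P(\Omega)\,\mathbb P(|\xi|\le t)+O(\eta).$$

Letting $\eta\downarrow0$ proves (3).

Integrating (3) over $t$ and using Fatou's lemma gives $\liminf_n\sqrt{J_n}\,\mathbb E[|\hat\rho_n-\rho|\mid\Omega]\ge\sqrt{2/\pi}$. This conditional expectation is a weighted average over $\rho$ of the expectations that define $R(\hat\rho_n)$. It is therefore at most $R(\hat\rho_n)$. ∎

## Appendix C: Proof of Lemma 2.3

### C.1 Removing the approximation error

We have $|u|\ge|U(0)|$ and $\mathbb E|w|\le C^p$. Outside a subset of $\Omega_\rho$ of probability at most $C^p\eta_p^{1/8}$, the following therefore hold: $|u|\ge\eta_p^{1/8}$, $|w|\le\eta_p^{-1/8}$, and the approximation error is at most $\eta_p$.

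The gradient of $\langle u,w\rangle/|u|^2$ is $O(|u|^{-1}+|w||u|^{-2})$. On the remaining event, replacing $(u,w)$ by $(\hat u,\hat w)$ thus changes the ratio by $O(\eta_p^{5/8})$. Both this error and the exceptional probability decay faster than any exponential in $p$. It suffices to treat the exact coefficients.

### C.2 The exact coefficients

The clipped estimator has error at most

$$\min\{\rho_+-\rho_-,\ |\xi_p|/\sqrt{S_p}\},\qquad \xi_p=S_p^{-1/2}\sum_{|k|\le p}\ell_k(U)\ell_k(V).$$

The variable $\xi_p$ is standard normal and independent of $U$.

If $\kappa^*>1$, then $S_p$ is at least the square of a centered normal variable with variance $a=(2\kappa^*-1)^{p+o(p)}$. The expected error is then $O(a^{-1/2}\log a)$. Conditioning on $\Omega_\rho$ costs a bounded factor.

If $\kappa^*\le1$, Chebyshev's inequality gives $\mathbb P(S_p<(1-\eta)I_p)=O(1/I_p)$ for each fixed $\eta>0$. It remains to show that, uniformly in $\rho$,

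$$\mathbb E\big[|\xi_p|\mathbf 1_{\Omega_\rho}\big]\to\sqrt{2/\pi}\;\mathbb P(\Omega_\rho).\tag{C.1}$$

Since $S_p\to\infty$, deleting finitely many terms from the sum changes $\xi_p$ by $o(1)$ in $L^2$. So (C.1) holds with $\Omega_\rho$ replaced by any event determined by $U$ and finitely many $\ell_k(V)$. Such events approximate every event determined by $(U,V)$, and $\mathbb E\xi_p^2=1$. The convergence therefore holds uniformly over any family of such events whose indicators form a compact subset of $L^2$.

The minimum that defines $\Omega_\rho$ is continuous in $\rho$. It has no atoms, because it is strictly increasing in the independent normal variable $\ell_0(V)$. Hence $\rho\mapsto\mathbf 1_{\Omega_\rho}$ is continuous in $L^2$, and its range is compact. ∎

## Appendix D: Proof of Theorem 3.2

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. If $P$ has total degree at most $m$, then

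$$\big\|e^{-|x|^2/2}P\big\|_{\mathcal H}\le\sqrt{m!}\,|P|_1.\tag{D.1}$$

For a finite set $D$, let $\|f\|_D^2=f_D^\top K_{2,D}^{-1}f_D$. This is the least squared $\mathcal H$-norm of a function that agrees with $f$ on $D$. Put $S_D=\|U\|_D^2$.

### D.1 Two interpolation estimates

**Arbitrary nodes on a line.** Interpolate $x^j$ at any distinct nodes in $[-B,B]$. Its divided differences of order $i$ are at most $\binom jiB^{j-i}$ in absolute value. Newton's formula shows that the interpolant $P$ satisfies

$$|P|_1\le\sum_i\binom jiB^{j-i}(1+B)^i\le(1+2B)^j.\tag{D.2}$$

**Separated nodes.** Let $D\subset[-B,B]^d$ have mutual distances at least $h$, where $h\le1$. For odd $M$, the function

$$Q(t)=\left(\frac{\sin\big(M\arcsin(t/2B)\big)}{Mt/2B}\right)^{d+1}$$

is a polynomial of degree $(M-1)(d+1)$, because its numerator is a Chebyshev polynomial up to sign. We have $Q(0)=1$, and $|Q(t)|\le\min\{1,2B/(M|t|)\}^{d+1}$ for $|t|\le2B$.

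For $y\in D$ let $P_y(x)=\prod_jQ(x_j-y_j)$, so that $|P_y|_1\le C^M$. A ball of radius $2^sh$ contains at most $C2^{sd}$ points of $D$. Summing over dyadic shells gives

$$\sum_{y\in D\setminus\{x\}}|P_y(x)|\le C(Mh)^{-d-1},\qquad x\in D.$$

This is at most $1/2$ for a suitable $M\le C/h$. The matrix $(P_y(x))_{x,y\in D}$ then has an inverse of $\ell^\infty$ operator norm at most $2$. Also $|D|\le Ch^{-d}$. Hence any data on $D$ bounded by $1$ have a polynomial interpolant of degree at most $m=\lceil C/h\rceil$ with $|P|_1\le C^m$.

### D.2 Lower bounds

Suppose either that $d=1$ and $|D|\le m$, or that $D$ is $h$-separated and $m$ is as above. Interpolating $x^k$ and applying (D.1) gives

$$\|e_k\|_D\le C^{|k|}\sqrt{m!/k!},\qquad |k|\ge m.$$

Fix $\varepsilon>0$ and let $p=\lceil(1+\varepsilon)m\rceil$. Split the expansion of $U$ at degree $p$. By Lemma 2.1(iii) and (A.2),

$$\sqrt{S_D}\le\sqrt{S_p}+WC^p\sqrt{m!/p!}=\sqrt{S_p}+o(1)\,W.\tag{D.3}$$

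This holds for all such $D$ simultaneously, so it applies to adaptive designs.

Give the procedure extra observations after it finishes. In (i), add $\lceil\sqrt n\rceil$ fixed points that become dense in $\mathcal X$, and take $m=n+\lceil\sqrt n\rceil$. In (ii), let $h=c_0n^{-1/d}$ and run through a fixed finite $h$-net of $\mathcal X$. Add each point that is at distance at least $h$ from the current design. The final design is $h$-separated and is a $2h$-net.

Let $D$ be the final design, and let $\mathcal G_n$ be generated by all observations and the randomization. Each design point is a function of the past. Multiplying the successive Gaussian conditional densities therefore gives the usual Gaussian likelihood at the realized $D$. As a function of the parameter value $t$, it is proportional to

$$\exp\big(-\tfrac12\|Z_2-\beta-tZ_1\|_D^2\big).$$

By (D.3) and Lemma 2.1(i), condition (a) of Lemma 2.2 holds with $S=S_D$ and $J_n=(1+\varepsilon)I_p$. By uniform continuity of the paths, condition (b) holds with $\Omega^n=\{Z_2-Z_1\ge g\text{ on }D\}$.

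In (ii), $I_p\le C\sqrt n$, which gives the lower bound. In (i), $I_p\sim\sigma^2\sqrt{2p/(\pi(1-\kappa_1))}$ and $p\sim(1+\varepsilon)n$. Letting $\varepsilon\downarrow0$ gives the stated constant.

### D.3 Upper bounds

Let $D\subset\mathcal X$ be a Cartesian product of $d$ sets of $m$ points. Interpolate $e^{|x|^2/2}f$ on $D$ by a polynomial of degree less than $m$ in each variable. Multiply it by $e^{-|x|^2/2}$ and call the result $\mathcal If$.

Then $\mathcal Ie_j=e_j$ for $|j|<m$. Applying (D.2) in each coordinate gives $|\ell_k(\mathcal Ie_j)|\le C^{|j|}\sqrt{k!/j!}$. For $f=Z_1$ or $f=Z_2-\beta$, and $|k|\le p=\lfloor(1-\varepsilon)m\rfloor$, estimate (A.2) now gives

$$|\ell_k(\mathcal If)-\ell_k(f)|\le WC^m\sqrt{p!/m!}\le We^{-cp\log p}\tag{D.4}$$

for large $m$. By Markov's inequality, Lemma 2.3 applies. In (i), take $m=n$ and let $\varepsilon\downarrow0$ slowly. In (ii), take $\varepsilon=1/2$ and $m=\lfloor n^{1/d}\rfloor$, with an equispaced grid on a cube inside $\mathcal X$. ∎

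## Appendix E: Proof of Lemma 4.1

### E.1 The building blocks

Since $\psi_l$ is injective with image in the unit disc, the area formula shows that its Taylor coefficients satisfy $\sum_jj|\psi_{l,j}|^2\le1$.

Suppose $\operatorname{dist}(s,\pi\mathbb Z)\ge2^{-l}$. Then

$$a_l^2\,\mathsf k(e^{is})=-\frac{a_l^2}{4\sin^2(s/2)}\in[-1/16,0).$$

So $\psi_l$ extends analytically across $e^{is}$, and $\psi_l(e^{is})=-v(s)$, where $v\in(0,1)$ solves

$$v+2+v^{-1}=4\sin^2(s/2)/a_l^2\in[16,\ 4/a_l^2].$$

Thus $a_l^2/4\le v\le1/13$. Differentiation gives $|v'|=2|\sin s|/\big(a_l^2(v^{-2}-1)\big)$, which lies between $a_l^2\sin(2^{-l})/8$ and $a_l^{-2}$. Since $a_l\ge2^{-l}/5$ and $l\ge4$,

$$2^{-6l}\le\Big|\frac{d}{ds}\psi_l(e^{is})\Big|\le2^{6l}.\tag{E.1}$$

### E.2 The energy and the set $G$

The $b_l$ in (4) are distinct integers in $[0,\nu]$, and $\tau\ne1/2$. The triangle inequality gives

$$\Big(\sum_jj|\phi_j|^2\Big)^{1/2}\le\sum_lA_l\sqrt{N_l}=\sqrt N\sum_l2^{(\tau-1/2)b_l}\le CN^{\max(1/2,\tau)}.$$

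Define

$$G=\{s\in(0,\pi):\ \operatorname{dist}(N_ls,\pi\mathbb Z)\ge2^{-l}\text{ for }l_0\le l\le l_1\}.$$

Index $l$ removes a set of length $2^{1-l}$, so $G$ has length at least $\pi/2$. By Section E.1, $\phi(e^{is})$ is real on $G$.

### E.3 Separation

Let $s,s'\in G$ and $\Delta=|s-s'|>0$. Call $l$ *aligned* if no multiple of $\pi$ lies between $N_ls$ and $N_ls'$. The index $l_1$ is aligned, because $N_{l_1}=1$. Since $N_{l+1}$ divides $N_l$, every index above an aligned one is aligned.

Let $l$ be the smallest aligned index, and consider coordinate $l\bmod d$ of (4). By (E.1) and the mean value theorem, term $l$ changes between $s$ and $s'$ by at least

$$H=2^{-6l}A_lN_l\Delta.$$

Each term $j>l$ changes by at most

$$2^{6j}A_jN_j\Delta=H\,2^{6(j+l)-(1-\tau)(b_j-b_l)}\le H\,2^{12j-(1-\tau)j^2},$$

where we used $b_j-b_{j-1}\ge j^2$. For large $l_0$, these changes sum to at most $H/4$.

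Suppose $l>l_0$. Then $l-1$ is not aligned, so the definition of $G$ gives $N_{l-1}\Delta\ge2^{-l}$. Hence

$$H\ge2^{\tau b_l-(b_l-b_{l-1})-7l}.$$

The remaining terms in this coordinate have $j\le l-d$. On $G$, the corresponding values of $\psi_j$ lie in $[-1,0]$. These terms therefore change by at most $\sum_{j\le l-d}A_j\le C2^{\tau b_{l-d}}$ in total. Uniformly in $\mu\in[1,2]$,

$$\tau(b_l-b_{l-d})-(b_l-b_{l-1})-7l=3\mu(\tau d-1)l^2+O(l).$$

Since $\tau d>1$, a large $l_0$ ensures that their total change is at most $H/4$, and also that $H>4$. The coordinate then changes by at least $H/2>2$.

Therefore $|\phi(e^{is})-\phi(e^{is'})|\le2$ forces $l=l_0$. In that case there are no terms with $j<l$, so $2\ge3H/4\ge cN\Delta$. ∎

## Appendix F: Proof of Theorem 4.2

Let $A=CN^{\max(1,2\tau)}\ge1$ be the energy bound in Lemma 4.1. Choose distinct $t_1,\dots,t_n\in(0,1/2)$ so small that $D=\{\phi(t_i)\}$ lies in the prescribed ball.

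### F.1 Functions that vanish on the design

Suppose $\|f\|_{\mathcal H}\le1$ and $f=0$ on $D$. For $z\in\mathbb C^d$ put

$$F(z)=\sum_k\ell_k(f)\frac{z^k}{\sqrt{k!}},\qquad\Phi(z)=|F(z)|\,e^{-|z|^2/2}.$$

The vectors $\mathbf k_z=e^{-|z|^2/2}(z^k/\sqrt{k!})_k$ are unit vectors in $\ell^2$, and $|\langle\mathbf k_z,\mathbf k_{z'}\rangle|=e^{-|z-z'|^2/2}$. Hence $\Phi\le1$ and

$$|\Phi(z)-\Phi(z')|\le\min_{\vartheta}\|\mathbf k_z-e^{i\vartheta}\mathbf k_{z'}\|=\big(2-2e^{-|z-z'|^2/2}\big)^{1/2}\le|z-z'|.\tag{F.1}$$

On $\mathbb R^d$ we have $\Phi=|f|$.

The bounded holomorphic function $F\circ\phi$ vanishes at every $t_i$. For $|\zeta|=r<1$,

$$\left|\frac{\zeta-t_i}{1-t_i\zeta}\right|\le\frac{r+1/2}{1+r/2}\le e^{-(1-r)/3}.$$

Divide $F\circ\phi$ by these $n$ Blaschke factors. The log modulus of the quotient is at most the Poisson integral of its boundary values. Those values are at most $|\phi|^2/2$, because $\Phi\le1$. Writing $\mathsf P$ for the Poisson integral, we obtain

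$$\log\Phi(\phi(\zeta))\le-\frac{n(1-r)}3+\frac{\mathcal V(\zeta)}2,\qquad\mathcal V(\zeta)=\mathsf P[|\phi|^2](\zeta)-|\phi(\zeta)|^2\ge0.\tag{F.2}$$

### F.2 Passing to real locations

Parseval's identity gives

$$\frac1{2\pi}\int_{-\pi}^\pi\mathcal V(re^{is})\,ds=\sum_j|\phi_j|^2(1-r^{2j})\le2(1-r)A,$$

$$\frac1{2\pi}\int_{-\pi}^\pi|\phi(re^{is})-\phi(e^{is})|^2\,ds=\sum_j|\phi_j|^2(1-r^j)^2\le(1-r)A.$$

Take $1-r=\varepsilon^2/(64A)$. By Markov's inequality, the two bounds

$$\mathcal V(re^{is})\le1,\qquad|\phi(re^{is})-\phi(e^{is})|\le\varepsilon/2$$

hold outside a set of length at most $2\pi(1/32+1/16)<\pi/4$. They therefore hold on a set $G'\subset G$ of length at least $\pi/4$, and $G'$ does not depend on $f$.

If $n\ge C_\varepsilon A$, then (F.2) gives $\Phi(\phi(re^{is}))\le\varepsilon/2$ on $G'$. By (F.1), $|f(\phi(e^{is}))|\le\varepsilon$ there. Taking the supremum over $f$ gives $s_D(\phi(e^{is}))\le\varepsilon$ for all $s\in G'$.

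### F.3 Counting the locations

Let $Y$ be a maximal subset of the bounded set $\{\phi(e^{is}):s\in G'\}$ with mutual distances at least $1$. The unit balls centered in $Y$ cover that set. By Lemma 4.1, each ball has a preimage in $G'$ of length at most $C/N$. Hence $|Y|\ge cN$.

Choose $N$ as the largest power of $2$ for which $C_\varepsilon A\le n$. For $d\ge3$, the choice $\tau=2/5$ gives $N\asymp n$. For $d=2$, any $\tau\in(1/2,1)$ gives $N\asymp n^{1/(2\tau)}$, and we take $\tau$ close to $1/2$. ∎

## Appendix G: Proof of Theorem 4.3

### G.1 Upper bound

Fix $D$ and put $I_D=\mathbb ES_D=\operatorname{tr}(K_{2,D}^{-1}K_{1,D})$. Given $U$, the generalized least squares error is $\mathcal N(0,1/S_D)$. By (2), $\operatorname{var}S_D\le2\Lambda I_D$, so $\mathbb P(S_D<I_D/2)\le8\Lambda/I_D$. The clipped estimator thus has risk at most $CI_D^{-1/2}$ when $I_D\ge1$.

To bound $I_D$ from below, work in the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^d$. Let $\chi_x(\omega)=e^{i\omega\cdot x}$, and regard $\mathcal M$ in (2) as a multiplication operator. Then

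$$\langle\chi_x,\chi_y\rangle=K_2(x,y),\qquad\langle\mathcal M\chi_x,\chi_y\rangle=K_1(x,y).$$

Let $P$ be the orthogonal projection onto the span of $\{\chi_x:x\in D\}$. We have $I_D=\operatorname{tr}(P\mathcal MP)$ and $\|\chi_y-P\chi_y\|=s_D(y)$.

If a finite set $Y$ has mutual distances at least $1$, the row sums of $K_{2,Y}$ are bounded by a constant $C_d$. Hence $\sum_{y\in Y}\chi_y\chi_y^*\preceq C_d\,\mathrm{Id}$, and

$$C_dI_D\ge\sum_{y\in Y}\|\mathcal M^{1/2}P\chi_y\|^2\ge\sum_{y\in Y}\big(\sigma-\sqrt\Lambda\,s_D(y)\big)_+^2.\tag{G.1}$$

Theorem 4.2 with $\varepsilon=\sigma/(2\sqrt\Lambda)$ gives $I_D\ge c|Y|$. This proves both upper bounds.

The comparison stated after Theorem 4.2 also follows. Given $\varepsilon<1$, choose $\sigma=1$ and $\kappa_j<1$ with $\sqrt\Lambda\,\varepsilon<1$. For a design separated as in Theorem 3.2(ii), (G.1) and (D.3) give $|Y|\le CI_D=O(\sqrt n)$.

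### G.2 Lower bound

Give an arbitrary procedure $n$ further fixed points that become dense in $\mathcal X$. As in Section D.2, the likelihood has the form required by Lemma 2.2 with $S=S_D$, and condition (b) holds. By (2),

$$S_D\le\Lambda\,U_D^\top K_{1,D}^{-1}U_D.$$

Conditionally on $\rho$, $V$ and the randomization, each design point depends only on earlier observed values of $U$. The quadratic form on the right is therefore a sum of at most $2n$ squared independent standard normal innovations. Hence $\mathbb P(S_D\le3\Lambda n)\to1$, and Lemma 2.2 applies with $J_n=3\Lambda n$. ∎

## Appendix H: Proof of Theorem 5.2

If $p\sim ap_T$ with $a>0$ fixed, Stirling's formula gives

$$p!=T^{a+o(1)},\qquad C^p=T^{o(1)}.\tag{H.1}$$

Fix $\varepsilon\in(0,1)$.

### H.1 Lower bound

Let $\rho$ be uniform and $p=\lceil(1+\varepsilon)p_T\rceil$. Truncate the expansions of $Z_1$ and $Z_2-\beta$ at degree $p$, restore $\beta$, and call the resulting pair $Z^{(p)}$. By Lemma 2.1(iii), (A.2) and (H.1),

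$$\Delta:=\sup_{\mathcal X}|Z-Z^{(p)}|\le W\,T^{-(1+\varepsilon)/2+o(1)}.$$

Thus $T\Delta^2\to0$ in probability.

Run the given procedure on a surrogate simulator that draws from $Q_{Z^{(p)}(x)}$. Use any fixed distribution where this is undefined. On $\Omega\cap\{\Delta\le g/4\}$ it is defined everywhere, and one true run and one surrogate run at the same point have Hellinger affinity at least $1-C\Delta^2$.

Integrating out the observations from last to first shows that, given $(\rho,U,V)$, the two complete histories have affinity at least $(1-C\Delta^2)_+^T$. Conditionally on $\Omega$, the two joint laws of $(\rho,\hat\rho)$ therefore have total variation distance $o(1)$.

The surrogate estimate is measurable with respect to the $\sigma$-field generated by $(u,w)$ and independent randomization. Condition (a) of Lemma 2.2 holds with $S=S_p$. We take $J_T=(1+\varepsilon)I_p$ if $\kappa^*\le1$, and $J_T=pI_p$ otherwise. Condition (b) holds because the coefficients of all orders determine the surfaces, and hence $\Omega$.

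So (3) holds for the surrogate estimate, and therefore for the true one. Apply Lemma 2.1 and let $\varepsilon\downarrow0$.

### H.2 Upper bound

Take $m=\lceil p_T\rceil$ and $p=\lfloor(1-\varepsilon)m\rfloor$. Use an equispaced grid of $m^d$ points on a fixed cube inside $\mathcal X$, with $r=\lfloor T/m^d\rfloor$ runs at each point. Put $t=T^{-1/2+\varepsilon/4}$.

On $\Omega_\rho\cap\{W\le T^{\varepsilon/8}\}$ we have $|Z|\le CT^{\varepsilon/8}$. By Assumption 5.1, moving a distance $t$ from either quantile changes the distribution function by at least $cT^{-1/2+\varepsilon/8}$. Hoeffding's inequality shows that all sample quantiles have error at most $t$, except with conditional probability $\exp(-T^{\varepsilon/4-o(1)})$. Also $\mathbb P(W>T^{\varepsilon/8})=O(T^{-\varepsilon/8})$.

For nodes with spacing $h\asymp1/m$, the $i$th univariate Lagrange polynomial $P$ satisfies

$$|P|_1\le\frac{(1+B)^{m-1}}{h^{m-1}\,i!\,(m-1-i)!}\le C^m.$$

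Now use sample quantiles in place of exact values in Section D.3. Each coefficient of degree at most $p$ changes by at most

$$C^m\sqrt{p!}\;t=T^{-\varepsilon/4+o(1)}.$$

Since $p\log p\asymp\log T$, this bound and (D.4) verify the hypothesis of Lemma 2.3. Apply Lemma 2.1 and let $\varepsilon\downarrow0$ slowly. ∎

## Appendix I: Proof of Theorem 5.3

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $rK_{2,D}$, and put $n_*=\sum_i\min(1,\lambda_i)$. Split $K_2(x,y)=\sum_ke_k(x)e_k(y)$ at degree $p$. On $D$, the first part has rank at most $(p+1)^d$. The second part is positive semidefinite with trace at most $nC^p/p!$. Weyl's inequalities give

$$n_*\le(p+1)^d+rnC^p/p!.$$

With $p=\lfloor\eta n^{1/d}\rfloor$, the last term tends to zero for every fixed $\eta>0$. Hence $n_*=o(n)$.

Pass to an orthonormal eigenbasis of $K_{2,D}$. The transformed noise pairs are still i.i.d. $\mathcal N(0,\Sigma)$. Let $z_i(t)$ be the transformed coordinates of $\sqrt r\,\big((\rho-t)U_D+V_D\big)$. Then

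$$\mathcal L(t)=-n\log r+\sum_i\log(\lambda_i+v(t))+\sum_i\frac{\big(z_i(t)+\epsilon_{2i}-t\epsilon_{1i}\big)^2}{\lambda_i+v(t)}.$$

On $[\rho_-,\rho_+]$, the function $v$ is bounded above and away from zero. Uniformly in $t$ and $\lambda\ge0$,

$$\log\frac{\lambda+v(t)}{\lambda+1}=\log v(t)+O(\min(1,\lambda)),\qquad\frac1{\lambda+v(t)}=\frac1{v(t)}+O(\min(1,\lambda)).$$

By (2), $\mathbb E\sup_tz_i(t)^2\le C\lambda_i$. It follows that, uniformly in $t$,

$$\sum_i\frac{z_i(t)^2}{\lambda_i+v(t)}=O_p(n_*),\qquad\sum_i\frac{(\epsilon_{2i}-t\epsilon_{1i})^2}{\lambda_i+v(t)}=n+O_p(\sqrt n+n_*).$$

The cross term is $o_p(n)$ by the Cauchy–Schwarz inequality. Thus $\mathcal L(t)/n=c_n+\log v(t)+o_p(1)$ uniformly, where $c_n$ does not depend on $t$.

The unique minimizer of $v$ on $[\rho_-,\rho_+]$ is the clipped value of $\Sigma_{12}/\Sigma_{11}$, so $\check\rho$ converges to it. The conditional statement follows from $\mathbb P(\Omega_\rho)>0$. ∎
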